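# An Occam's razor approach to generalization for quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization guarantees for quantum models are most informative when they depend on the solution that training finds. Rodriguez-Grasa et al. recently obtained such guarantees for layered quantum channels through a PAC-Bayesian analysis. We give a short proof of their bounds that uses only Hoeffding's inequality and a union bound. It rests on one observation: a layer with small weights nearly erases its input. A model can therefore be described by writing down the rounded weights that follow the last such layer, and the length of this description is at most a constant times the PAC-Bayesian complexity term. The argument covers the process matrix, Pauli transfer matrix, data re-uploading and equivariant bounds, with an explicit constant. As in the original proof, the positions of the nonzero weights are fixed in advance. We also treat the case in which they are learned: the process matrix theorem remains true, by a second short argument, while the Pauli transfer matrix theorem fails.

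## I. Introduction

Trainable quantum circuits are a leading proposal for applying quantum computers to learning problems. Their usefulness depends on *generalization*, that is, on whether good performance on a training set carries over to new data. Many guarantees in *quantum machine learning* (QML) are *uniform* and assign the same error bar to every model in a class [1, 2]. Since quantum models can fit random labels [3], attention has turned to bounds that involve the margins and weights of the trained model [4–6].

Rodriguez-Grasa, Caro, Eisert, Gil-Fuster, Schreiber and Bravo-Prieto [6] obtained bounds of this kind for circuits made of general quantum channels. Their key modeling choice is to measure the weights of a layer from the maximally depolarizing channel. Their proof, the only one we know of, follows the PAC-Bayesian method of Ref. [7]. It combines a derandomized PAC-Bayes inequality, perturbation lemmas, a Gaussian tail bound, a Kullback-Leibler divergence, and a net of priors whose size is controlled by structural estimates for channels.

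Classical learning theory offers a more elementary route. By *Occam's razor* [8], predictors with short descriptions generalize, and in the presence of a margin an approximate description suffices [9]. Arora et al. [10], whose method is the closest to ours, used this principle to rederive the neural network bound of Ref. [7] up to logarithmic factors. They discard small singular values and bound the number of remaining ones by a sum of squares. We apply the same counting idea to whole layers. Cutting a network at a nearly degenerate layer also has precedents, both for classical networks [11] and for noisy quantum circuits [12].

In this work, we show that these ideas give the bounds of Ref. [6] with no logarithmic loss. The whole proof consists of Occam's razor (Lemma 1) and one deterministic rounding argument (Lemma 5), both proved below. From Ref. [6] we take the parameterizations and the idea of a layerwise error recursion, but we invoke none of its results. A separate argument deals with sparsity patterns that depend on the data, which the original proof does not cover.

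## II. Preliminaries

In this section, we fix the learning problem, bring the channel representations of Ref. [6] into a common form, and prove the version of Occam's razor that we need.

### A. Learning setup

A training set consists of $N\ge2$ independent samples from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$, where $K\ge 2$. An $L$-layer quantum model with weights $\boldsymbol w=(W_1,\dots,W_L)$ starts from a fixed state $\rho_0$ and computes
$$
\rho_j=\phi_j^{W_j}\big(\mathcal E_j^{x}(\rho_{j-1})\big),\qquad j=1,\dots,L .
$$
The $\mathcal E_j^x$ are fixed channels that encode the input $x$, and the weights range over those values for which every $\phi_j^{W_j}$ is a channel. The model is *encoding-first* if $\mathcal E_1^x$ prepares a state $\rho(x)$ and the other encodings are the identity. Otherwise it is a *data re-uploading* model. The last state has dimension $K$, and the output is $f_{\boldsymbol w}(x)[k]=\langle k|\rho_L|k\rangle$.

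The margin and the margin loss of a predictor $f$ are
$$
M_f(x,y)=\min_{k\ne y}\big(f(x)[y]-f(x)[k]\big),\qquad L_\gamma(f)=\mathbb P_{\mathcal D}\big[M_f(x,y)\le\gamma\big].
$$
We write $\hat L_\gamma$ for the corresponding frequency on the training set. Throughout, $\gamma,\delta\in(0,1)$. Larger $\gamma$ are trivial, since then $\hat L_\gamma=1$.

The operator $|y\rangle\langle y|-|k\rangle\langle k|$ has operator norm one. Hence *the margin is a 1-Lipschitz function of $\rho_L$ in trace norm, and it vanishes when $\rho_L$ is maximally mixed.*

### B. Representations of quantum channels

Let $\tau_j=\mathbb I/d^{(j)}_{\rm out}$ be the maximally mixed output state of layer $j$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_{1\to1}$ for the norm it induces on linear maps, and $\|W\|_{1,1}$ for the sum of the moduli of the entries of $W$. Each representation below has the form
$$
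\phi_j^{W}(X)=\operatorname{Tr}(X)\,\tau_j+T_j^{W}(X),\qquad \|T_j^W\|_{1\to1}\le c_j\|W\|_{1,1}, \tag{1}
$$
where $T_j^W$ is linear in $W$ and $c_j>0$ is a constant. In particular, whatever the earlier layers do,
$$
\|\rho_j-\tau_j\|_1\le c_j\|W_j\|_{1,1}. \tag{2}
$$

#### 1. Process matrix formalism

In the *process matrix* (PM) formalism, a layer acts on $n$ qubits as $X\mapsto\sum_{A,B}\chi(A,B)\sigma_AX\sigma_B$, where the $\sigma_A$ are Pauli strings and $\chi=4^{-n}\mathbb I+W$. The average of $\sigma_AX\sigma_A$ over $A$ is $\operatorname{Tr}(X)\tau_j$, and $\|\sigma_AX\sigma_B\|_1=\|X\|_1$. Thus Eq. (1) holds with
$$
T_j^W(X)=\sum_{A,B}W(A,B)\,\sigma_AX\sigma_B,\qquad c_j=1 .
$$

#### 2. Pauli transfer matrix formalism

In the *Pauli transfer matrix* (PTM) formalism, the number of qubits may change between layers, and
$$
T_j^W(X)=c_j\sum_{A,B}W(A,B)\operatorname{Tr}(\sigma_BX)\frac{\sigma_A}{d^{(j)}_{\rm out}},\qquad c_j=\sqrt{d^{(j)}_{\rm out}/d^{(j)}_{\rm in}} .
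$$
Equation (1) holds because $|\operatorname{Tr}(\sigma_BX)|\le\|X\|_1$ and $\|\sigma_A\|_1=d^{(j)}_{\rm out}$.

#### 3. Equivariant channel formalism

The Choi operator of an equivariant layer is $\mathbb I/d^{(j)}_{\rm out}+\Gamma_j$, where $\Gamma_j=\bigoplus_\lambda\mathbb I_{d_\lambda}\otimes W_{j,\lambda}$ in a fixed orthonormal basis. Here $\lambda$ labels irreducible representations of dimension $d_\lambda\le d_{\max}$, and $W_{j,\lambda}$ is an $m_{j,\lambda}\times m_{j,\lambda}$ matrix. Following Ref. [6], set
$$
\Xi_j=\sum_\lambda m_{j,\lambda}^2,\qquad \|W_j\|_{{\rm eq},1}=\sum_\lambda d_\lambda\|W_{j,\lambda}\|_1,\qquad \|W_j\|_{{\rm eq},F}^2=\sum_\lambda d_\lambda\|W_{j,\lambda}\|_F^2 .
$$
We collect the blocks in the matrix $W_j=\bigoplus_\lambda d_\lambda W_{j,\lambda}$, which is supported on $\Xi_j$ fixed positions. Since $T_j^{W_j}(X)=\operatorname{Tr}_{\rm in}[(X^{T}\otimes\mathbb I)\Gamma_j]$, Hölder's inequality gives
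$$
\|T_j^{W_j}\|_{1\to1}\le\|\Gamma_j\|_1=\|W_j\|_{{\rm eq},1}\le\|W_j\|_{1,1}. \tag{3}
$$
So Eq. (1) holds with $c_j=1$.

### C. Occam's razor framework

Hoeffding's inequality [13] states that the probability of a fixed event exceeds its frequency in $N$ independent trials by more than $\eta$ with probability at most $e^{-2N\eta^2}$. It has the following standard consequence [8–10].

**Lemma 1** (Occam's razor with a margin). *Suppose that each predictor $f$ in a class is assigned, independently of the data, a nonempty word over a three-letter alphabet, of length $\operatorname{len}(f)$. Suppose that the margins of predictors with the same word differ by at most $\gamma/2$ everywhere. Then, with probability at least $1-\delta$, every $f$ in the class satisfies*
$$
L_0(f)\le\hat L_\gamma(f)+\sqrt{\frac{\operatorname{len}(f)+\ln(1/\delta)}{N}} .
$$

*Proof.* For each word in use, fix one predictor $g$ with that word. If the word has length $m$, the inequality
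$$
L_{\gamma/2}(g)\le\hat L_{\gamma/2}(g)+\sqrt{(m+\ln(1/\delta))/N}
$$
fails with probability at most $\delta e^{-2m}$. The total failure probability is at most $\delta\sum_{m\ge1}3^me^{-2m}<\delta$. If $f$ has the same word as $g$, then $L_0(f)\le L_{\gamma/2}(g)$ and $\hat L_{\gamma/2}(g)\le\hat L_\gamma(f)$. ∎

## III. Results

We first derive the PM and PTM bounds, then the equivariant bound, and finally turn to learned sparsity patterns.

### A. Generalization bound for quantum models

Let $\xi_j$ be the sparsity of $W_j$, let $\xi_{\max}=\max_j\xi_j$, and put
$$
\beta=\sum_{j=1}^Lc_j\prod_{\ell=j+1}^Lc_\ell\|W_\ell\|_{1,1}.
$$
In the PM formalism this is the quantity $\beta_{\rm PM}$ of Ref. [6]. In the PTM formalism it is $\beta_{\rm PTM}$, because $c_j\cdots c_L=(d^{(L)}_{\rm out}/d^{(j)}_{\rm in})^{1/2}$.

The main result of Ref. [6] (Theorems 3 and 4, stated formally in its Appendix C) is that, with probability at least $1-\delta$, all weights $\boldsymbol w$ satisfy
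$$
L_0(f_{\boldsymbol w})\le\hat L_\gamma(f_{\boldsymbol w})+\mathcal O\left(\sqrt{\frac{\beta^2\,\xi_{\max}\ln\big(\sum_j2^{\xi_j}\big)\sum_j\|W_j\|_F^2+\ln(N\mathcal N_\beta/\delta)}{\gamma^2N}}\right). \tag{4}
$$
Here $\mathcal N_\beta\ge1$ is the number of points in a net of values of $\beta$, for which Ref. [6] substitutes an explicit estimate. We prove Eq. (4) with the smallest possible value, $\mathcal N_\beta=1$.

The original proof places a data-independent prior on $\xi_j$ coordinates of layer $j$. It therefore concerns *fixed supports*: $W_j$ vanishes outside a set of $\xi_j$ positions chosen before the data are seen. We begin with this setting, and consider the other reading of the statement in Section III C.

**Theorem 2** (Generalization bound for quantum models – PM and PTM frameworks). *Consider $L$-layer PM or PTM models with fixed supports, with or without data re-uploading. With probability at least $1-\delta$, all weights $\boldsymbol w$ satisfy*
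$$
L_0(f_{\boldsymbol w})\le\hat L_\gamma(f_{\boldsymbol w})+\sqrt{\frac{384\,\beta^2\,\xi_{\max}^2\sum_j\|W_j\|_F^2}{\gamma^2N}+\frac{\ln(1/\delta)}{N}} .
$$

*Proof.* If $c_L\|W_L\|_{1,1}\le\gamma$, then Eq. (2) shows that every margin is at most $\gamma$. In that case $\hat L_\gamma(f_{\boldsymbol w})=1$ and the bound is trivial.

To all other models, Lemma 5 in Section V assigns words that satisfy the hypothesis of Lemma 1. The quantity $b$ in Lemma 5 is at most $\beta$ by Eq. (1), so the words have length at most $384\,\xi_{\max}\beta^2\sum_j\|W_j\|_{1,1}^2/\gamma^2$. Now apply Lemma 1 and the Cauchy-Schwarz inequality $\|W_j\|_{1,1}^2\le\xi_{\max}\|W_j\|_F^2$. ∎

Since $\xi_{\max}\ln2\le\ln\sum_j2^{\xi_j}$, Theorem 2 implies Eq. (4). It also contains the extension to data re-uploading [6, Corollary 5].

### B. Extension to equivariant quantum models

For equivariant models, the symmetry fixes the supports. Write $\Xi_{\max}=\max_j\Xi_j$ and $\beta_{\rm eq}=\sum_j\prod_{\ell>j}\|W_\ell\|_{{\rm eq},1}$.

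**Theorem 3** (Generalization bound for equivariant quantum models). *With probability at least $1-\delta$, all weights $\boldsymbol w$ of an $L$-layer equivariant model satisfy*
$$
L_0(f_{\boldsymbol w})\le\hat L_\gamma(f_{\boldsymbol w})+\sqrt{\frac{384\,d_{\max}\,\beta_{\rm eq}^2\,\Xi_{\max}^2\sum_j\|W_j\|_{{\rm eq},F}^2}{\gamma^2N}+\frac{\ln(1/\delta)}{N}} .
$$

*Proof.* Repeat the previous proof with $\Xi_{\max}$ in place of $\xi_{\max}$. Equation (3) gives $b\le\beta_{\rm eq}$, and $\|W_j\|_F^2=\sum_\lambda d_\lambda^2\|W_{j,\lambda}\|_F^2\le d_{\max}\|W_j\|_{{\rm eq},F}^2$. ∎

This recovers Theorem 6 of Ref. [6], with $d_{\max}$ in place of $d_{\max}^2$.

### C. Extension to learned supports

One may also read Eq. (4) as a claim about all supports at once, with $\xi_j=\|W_j\|_0$ evaluated after training. For the PTM formalism, this reading is false.

**Observation 1** (Learned supports in the PTM framework). *If the supports may depend on the data, no absolute constant makes Eq. (4) valid for all PTM models.*

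*Proof.* Let $n=N+1$, let $x$ be uniform on $\mathbb F_2^n$ with $\rho(x)=|x\rangle\langle x|$, and let the label be an independent fair bit. For $a\in\mathbb F_2^n$, consider the single layer
$$
\phi_a(X)=\tfrac12\big(\operatorname{Tr}(X)\,\mathbb I+\operatorname{Tr}(Z^aX)\,Z\big),\qquad Z^a=Z^{a_1}\otimes\dots\otimes Z^{a_n}.
$$
This channel measures the parity $a\cdot x$ and writes it on one qubit, so $L_0=1/2$. Its weight matrix has one nonzero entry, equal to $1/c_1$, and $\beta=c_1$. Hence $\xi_1=\beta\|W_1\|_F=\mathcal N_\beta=1$.

With probability greater than $1-2^{N-n}=1/2$, the training inputs are linearly independent. Some $a$ then fits all labels with margin one. For $\gamma=\delta=1/2$, Eq. (4) would give $1/2\le\mathcal O(\sqrt{\ln N/N})$, which fails for large $N$. ∎

For the PM formalism, the stronger reading is true.

**Theorem 4** (Generalization bound with learned supports). *Consider encoding-first PM or PTM models with at most $n$ input qubits, at most $n$ output qubits, and unrestricted supports. Let $P=\sum_{j=1}^L\prod_{\ell=j}^Lc_\ell\|W_\ell\|_{1,1}$. With probability at least $1-\delta$, all weights $\boldsymbol w$ satisfy*
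$$
L_0(f_{\boldsymbol w})\le\hat L_\gamma(f_{\boldsymbol w})+\mathcal O\left(\sqrt{\frac{nP^2}{\gamma^2N}+\frac{\ln(2/\delta)}{N}}\right). \tag{5}
$$
*On the same event, Eq. (4) holds with $\xi_j=\|W_j\|_0$ for every PM model, and for every PTM model with $\xi_{\max}\ge n$.*

The proof, given in Appendix A, multiplies out the layers and applies the classical margin bound for convex combinations. It is independent of Theorems 2 and 3, and they do not use it. The example in Observation 1 has $P=1$, so the factor $n$ in Eq. (5) cannot be improved in general.

## IV. Discussion

Our proof explains the complexity term of Ref. [6] as a description length. A layer needs to be recorded only if its weights have norm at least of order $\gamma/\beta$. The number of such layers is $\mathcal O(\beta^2\sum_j\|W_j\|_{1,1}^2/\gamma^2)$, and each contributes at most $\xi_{\max}$ entries. The quadratic form is in fact a relaxation. Stopping one step earlier in Eq. (6) below gives words of length at most $48\,\xi_{\max}\beta\sum_j\|W_j\|_{1,1}/\gamma$, which is linear in the inverse margin.

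Several technical steps of the PAC-Bayesian route are no longer needed. We only compare two physical models, so no perturbed map leaves the set of channels and no condition relates the size of a perturbation to the size of the weights. The rounding precision is part of the word, so no a priori upper bound on $\beta$ is required. The three formalisms enter only through their norm estimates in Eqs. (1) and (3).

Looking ahead, it would be interesting to know whether the PM bound also holds when learned supports and data re-uploading are combined. The proof of Theorem 4 multiplies the Pauli strings of consecutive layers, and intermediate encoding channels prevent this step.

## V. Methods

### A. Short descriptions of quantum models

Here we construct the words used in Theorems 2 and 3.

**Lemma 5** (Short descriptions). *Suppose that the layers satisfy Eq. (1) and that each $W_j$ is supported on a fixed set of at most $\xi$ positions. Put*
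$$
b=\sum_{j=1}^Lc_j\prod_{\ell=j+1}^L\|T_\ell^{W_\ell}\|_{1\to1}.
$$
*Every model with $c_L\|W_L\|_{1,1}>\gamma$ can be assigned a nonempty word over $\{+,-,\#\}$, independently of the data, such that:*

1. *the word has length at most $384\,\xi\,b^2\sum_j\|W_j\|_{1,1}^2/\gamma^2$;*
2. *on every input, the output states of two models with the same word differ by at most $\gamma/2$ in trace norm.*

*Proof.* Set
$$
q=\lceil b/c_L\rceil,\qquad \varepsilon=\frac{\gamma}{2qc_L},\qquad t_j=\frac{2\|W_j\|_{1,1}}{\varepsilon}.
$$
Since $b\ge c_L$, we have $b\le qc_L\le2b$, and therefore $\gamma/(4b)\le\varepsilon\le\gamma/(2b)$. The assumption on $W_L$ gives $t_L>4q$. Let $J<L$ be the last index with $t_J\le1$, or $J=0$ if there is none.

*The word.* Form a list of integers, starting with $q$. For $j=J+1,\dots,L$, go through the allowed entries of $W_j$ in a fixed order, and append $\lfloor2\xi u/\varepsilon\rfloor$ for $u$ the real part and then the imaginary part of the entry. Write each integer $z$ of the list as $|z|$ copies of its sign, followed by $\#$.

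*Length.* The integer $q$ takes $q+1\le t_L/2$ letters. A real number $u$ takes at most $2\xi|u|/\varepsilon+2$ letters. Layer $j$ has at most $2\xi$ such numbers, and their absolute values sum to at most $\sqrt2\,\|W_j\|_{1,1}$. It therefore takes at most $\xi(\sqrt2\,t_j+4)$ letters. Every recorded layer has $t_j>1$, so the total length is at most
$$
6\xi\sum_{j>J}t_j\;\le\;6\xi\sum_{j>J}t_j^2\;\le\;\frac{384\,\xi\,b^2}{\gamma^2}\sum_{j=1}^L\|W_j\|_{1,1}^2 . \tag{6}
$$

*Accuracy.* Let $\boldsymbol w$ and $\boldsymbol v=(V_1,\dots,V_L)$ have the same word. They share $q$, and hence $\varepsilon$. They also share $J$, since every recorded layer is nonzero and so adds separators to the word. Fix an input $x$, denote the states of the two models by $\rho_j$ and $\rho_j'$, and put $\Delta_j=\|\rho_j-\rho_j'\|_1$.

If $J=0$, then $\Delta_J=0$. Otherwise, by Eq. (2), both $\rho_J$ and $\rho_J'$ lie within $c_J\varepsilon/2$ of $\tau_J$, so $\Delta_J\le c_J\varepsilon$.

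For $j>J$, corresponding entries of $W_j$ and $V_j$ differ by at most $\varepsilon/\xi$, so $\|W_j-V_j\|_{1,1}\le\varepsilon$. By Eq. (1),
$$
\rho_j-\rho_j'=T_j^{W_j}\mathcal E_j^x(\rho_{j-1}-\rho_{j-1}')+T_j^{W_j-V_j}\mathcal E_j^x(\rho_{j-1}') .
$$
Channels do not increase trace distance, and $\mathcal E_j^x(\rho'_{j-1})$ is a state. Hence
$$
\Delta_j\le\|T_j^{W_j}\|_{1\to1}\,\Delta_{j-1}+c_j\varepsilon .
$$
Iterating from $J$ to $L$ gives $\Delta_L\le b\,\varepsilon\le\gamma/2$. ∎

## Appendix A: Generalization bound with learned supports

In this appendix, we prove Theorem 4. The statistical step is the classical margin bound for convex combinations [14, 15]. Bu et al. [2] earlier bounded the Rademacher complexity of quantum circuits by norms of their Pauli representations, including path norms.

We use three standard facts, in which $s_i$ and $s_{ik}$ denote independent uniform signs.

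* **Rademacher bound** ([16], in the form of [17, Theorem 1]). Let $\mathcal G$ be a class of $[0,1]$-valued functions and $z_1,\dots,z_N$ an i.i.d. sample. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$
\mathbb Eg\le\frac1N\sum_ig(z_i)+\frac2N\,\mathbb E_s\sup_{g'\in\mathcal G}\sum_is_ig'(z_i)+\sqrt{\frac{9\ln(2/\delta)}{2N}} .
$$
* **Vector contraction** [17]. If the maps $\psi_i:\mathbb R^K\to\mathbb R$ are $\kappa$-Lipschitz in Euclidean norm, then for any class of $\mathbb R^K$-valued functions,
$$
\mathbb E_s\sup_f\sum_is_i\psi_i(f(x_i))\le\sqrt2\,\kappa\,\mathbb E_s\sup_f\sum_{i,k}s_{ik}f(x_i)[k].
$$
* **Finite classes** [18]. If $S$ is a finite set of real vectors of Euclidean norm at most $R$, then $\mathbb E_s\max_{v\in S}\langle s,v\rangle\le R\sqrt{2\ln|S|}$.

### A.1 Multiplying out the layers

Call $X\mapsto\sigma_AX\sigma_B$ an *elementary map* in the PM formalism, and $X\mapsto\operatorname{Tr}(\sigma_BX)\sigma_A/d_{\rm out}$ an elementary map in the PTM formalism. These maps do not increase the trace norm. A composition of two elementary maps is an elementary map times a phase in the first case. It is an elementary map or zero in the second.

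Abbreviate $T_j=T_j^{W_j}$. Unrolling $\rho_j=\tau_j+T_j\rho_{j-1}$ from the encoded state gives
$$
\rho_L-\tau_L=T_L\cdots T_1\,\rho(x)+\sum_{j=2}^LT_L\cdots T_j\,\tau_{j-1}.
$$
Expand each product into elementary maps. The moduli of all coefficients sum to at most $P$. Each resulting term is a multiple of one of the following operators $Y(x)$, all of trace norm at most one:

* the image of $\rho(x)$ under one of at most $16^n$ elementary maps;
* one of the at most $4^n$ constant operators $\sigma_A/K$.

Let $H$ consist of the functions $x\mapsto\operatorname{Re}\operatorname{diag}(\omega Y(x))$ with $\omega\in\{\pm1,\pm i\}$. Then $H=-H$, $|H|\le8\cdot16^n$, and $\|h(x)\|_2\le\|Y(x)\|_1\le1$ for $h\in H$. Splitting the coefficients into real and imaginary parts shows that
$$
f_{\boldsymbol w}\in f_0+2P\operatorname{conv}(H),\qquad f_0=(1/K,\dots,1/K).
$$

### A.2 Margin bound

The loss $\min\{1,\max\{0,1-M_f(x,y)/\gamma\}\}$ lies between the indicators of $M_f\le0$ and $M_f\le\gamma$, and it is $\sqrt2/\gamma$-Lipschitz in $f(x)$. A linear function attains its maximum over $\operatorname{conv}(H)$ on $H$. For fixed $r>0$, the three facts therefore show that, with probability at least $1-\delta$, all $f\in f_0+r\operatorname{conv}(H)$ satisfy
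$$
L_0(f)\le\hat L_\gamma(f)+\frac{4r}{\gamma}\sqrt{\frac{2\ln|H|}{N}}+\sqrt{\frac{9\ln(2/\delta)}{2N}} .
$$
Apply this with $r=m\gamma$ and failure probability $2^{-m}\delta$, for all integers $m\ge1$. If $P\le\gamma$, then $\|\rho_L-\tau_L\|_1\le\gamma$ and $\hat L_\gamma(f_{\boldsymbol w})=1$. Otherwise, choose $m=\lceil2P/\gamma\rceil\le3P/\gamma$. This proves Eq. (5).

### A.3 Comparison to the PAC-Bayesian bound

By definition, $P\le\beta\max_j\|W_j\|_{1,1}$. If $\xi_{\max}\ge n$, then $nP^2\le\beta^2\xi_{\max}^2\sum_j\|W_j\|_F^2$, and Eq. (4) follows.

It remains to treat PM models with $\xi_{\max}<n$. Here positivity forces the weights to be very small, as also noted in Appendix B of Ref. [6]. The matrix $\chi=4^{-n}\mathbb I+W_j$ is positive semidefinite with trace one. The diagonal entries of $W_j$ are therefore at least $-4^{-n}$ and sum to zero. Fewer than $n$ of them are nonzero, so $\chi(A,A)\le n4^{-n}$ for all $A$.

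Since $|\chi(A,B)|^2\le\chi(A,A)\chi(B,B)$, every entry of $W_j$ has modulus at most $n4^{-n}$. Thus $\|W_j\|_{1,1}\le n^24^{-n}\le1/4$. Summing a geometric series gives $P\le\frac43n^24^{-n}$, and hence $nP^2\le1$. This is absorbed by the term $\ln(N/\delta)$ in Eq. (4), which completes the proof of Theorem 4. ∎
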